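\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tS}{\tilde{\mathcal{S}}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Diffusion Copulas: A Short Proof of the Identification Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bu, Hadri and Kristensen (2020) that
characterizes observational equivalence when data are an unknown increasing
transformation of a parametric diffusion. Drift and diffusion are placed in a
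single quadratic curve, after which the result follows from Taylor's formula
and one application of the mean value theorem. The argument needs no operators,
sample paths or smoothness of the coefficients. The theorem as printed requires
two corrections. The transformation in its first part runs in the wrong
direction, and its second part overlooks diffusions whose Lamperti transform has
periodic drift. We show that the latter are the only exceptions and that none of
them is stationary.
\end{abstract}

\section{Introduction}

A convenient way to give a financial time series flexible marginals and
interpretable dynamics is to write it as $Y_t=V(X_t)$, where $X$ is an
underlying parametric diffusion (UPD) with parameter $\theta$ and $V$ is an
increasing function. Forman and S\o rensen (2014) studied such models with
parametric $V$. Bu, Hadri and Kristensen (2020), henceforth BHK, left $V$
unrestricted and so obtained a continuous-time counterpart of the copula-based
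Markov models of Chen and Fan (2006).

Since $X$ is latent, different pairs $(\theta,V)$ may describe the same data.
The central identification result of BHK, their Theorem 3.2, says that this
happens exactly when one UPD is turned into the other by a change of state
variable which the transformations then undo. Their three identification schemes
are derived from it. Its proof treats the diffusion and the drift in turn, and
the drift requires a long calculation with second derivatives of inverse and
composite functions.

We show that this calculation can be dispensed with. Following Armstrong and
Brigo (2018), we represent a drift $\mu$ and a diffusion coefficient $\sigma$ at
a point $x$ by the curve
\begin{equation*}
h\mapsto x+\sigma h+\mu h^{2},
\end{equation*}
which is an Euler step with Brownian increment $h$ and time increment $h^2$. Each
side of BHK's equivalence then says that a certain difference is $o(h^2)$. By the
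mean value theorem, one difference is the other multiplied by a factor with a
positive limit, and this completes the proof.

We impose no assumption beyond those of BHK, and use none of their results in
our proofs. Their statement cannot be proved word for word, however, because it
is false in two respects. The first is a misprint: their displayed relation
between the two transformations is the reverse of the one used in their proof.
The second is that their criterion for identifying $(\theta,V)$ in general only
identifies $\theta$. We give a counterexample to each, prove the corrected
theorem, and determine exactly when the printed criterion is valid. All
references to BHK are to the April 2020 version; their results on estimation are
not considered.

The paper proceeds as follows. Section \ref{Sec_Model} sets out the model and
reviews earlier arguments. Section \ref{Sec_Id} states and discusses the
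results, and Section \ref{Sec_Conc} concludes. The proofs are in Appendix
\ref{Sec_Proofs}.

\section{Copula-Based Diffusion Models\label{Sec_Model}}

\subsection{Framework}

Let $\cX$ and $\cY$ be open intervals and $W$ a Brownian motion. The observed
process, with values in $\cY$, and the UPD, with values in $\cX$, are given by
\begin{equation*}
Y_t=V(X_t),\qquad dX_t=\mu_X(X_t;\theta)\,dt+\sigma_X(X_t;\theta)\,dW_t,
\qquad \theta\in\Theta .
\end{equation*}
Fix $x^{\ast}\in\cX$ and let
$s(x;\theta)=\exp\{-\int_{x^{\ast}}^{x}2\mu_X(z;\theta)/\sigma_X^2(z;\theta)\,dz\}$
be the scale density. We keep the numbering of BHK's assumptions.

\begin{description}
\item[Assumption 2.1.] (i) $\mu_X(\cdot;\theta)$ and $\sigma_X(\cdot;\theta)>0$
are $C^2$; (ii) the integral of $s(\cdot;\theta)$ diverges at both ends of
$\cX$; (iii) $\int_{\cX}\{\sigma_X^2(x;\theta)s(x;\theta)\}^{-1}dx<\infty$.

\item[Assumption 2.2.] $V$ is a $C^2$ bijection from $\cX$ onto $\cY$ with
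$V'>0$.
\end{description}

Assumption 2.1(ii) gives recurrence, and adding (iii) gives a stationary
distribution. Neither is imposed unless we say so. BHK word Assumption 2.2 in
terms of strict monotonicity, but they define the coefficients of $Y$ through the
derivatives of $U=V^{-1}$, so $V'>0$ is part of their setting.

A \emph{structure} is a pair $\cS=(\theta,V)$ with $\theta\in\Theta$ and $V$ as
in Assumption 2.2. The drift and diffusion that it implies for $Y$ are, at
$y=V(x)$,
\begin{equation}
\mu_Y(y;\cS)=\mu_X(x;\theta)V'(x)+\tfrac12\sigma_X^2(x;\theta)V''(x),\qquad
\sigma_Y(y;\cS)=\sigma_X(x;\theta)V'(x).  \label{eq:Y}
\end{equation}
These are the usual It\^o formulas. BHK's eqs. (2.6)--(2.7) are the same
formulas written in terms of $U$.

\subsection{Examples of UPDs}

Two models with $\cX=\cY=\mathbb{R}$ will be used to test the statement of the
theorem.\medskip

\noindent\textbf{Example 1: Ornstein-Uhlenbeck model.} Let
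$dX_t=(\theta-X_t)\,dt+dW_t$ with $\theta\in\mathbb{R}$. All parts of Assumption
2.1 hold.\medskip

\noindent\textbf{Example 2: Periodic drift.} Let $dX_t=\theta\sin(X_t)\,dt+dW_t$
with $\theta>0$. Taking $x^{\ast}=0$, the scale density
$\exp\{2\theta(\cos x-1)\}$ is bounded above and away from zero. Hence Assumption
2.1(i)--(ii) holds and (iii) fails.

\subsection{Related Literature}

Apart from the calculation in BHK, we know of two routes to results of this
type. The first goes through the processes. Bibbona et al. (2016, Theorem 4.1)
use uniformized processes to show that two diffusions are monotone space-time
transforms of each other precisely when their copulas agree up to a time change.
Wang et al. (2026) compare latent SDEs with additive noise by means of a
coupling, quadratic variations and a support argument; see Loman et al. (2026,
Lemma B.1) for an ODE analogue of the equivalence. For SDEs, this route requires
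solutions to exist, together with a way of passing from their laws or paths back
to their coefficients.

The second route, and the shortest alternative known to us, goes through the
composition law for transformations of SDEs; see De Vecchi et al. (2016, Theorem
3.4). In operator form, one first verifies by the second-order chain rule that
the generators satisfy $(L_Yg)\circ V=L_X(g\circ V)$ for every test function $g$.
One then cancels a transformation from an identity between operators, and
recovers $\mu$ and $\sigma^2$ by inserting linear and quadratic test functions.
Our proof needs neither the composition law nor the passage to operators and
back. It works at a single point, and the cancellation is that of a positive
number.

The device that allows this belongs to Armstrong and Brigo (2018). They identify
an It\^o equation with a field of curves taken up to second order, or 2-jets, and
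observe that It\^o's formula becomes composition of maps. It is classical that
agreement of two curves to second order does not depend on coordinates. Our
contribution is to recognize BHK's theorem as an instance of this fact. We prove
the little that is needed directly.

\section{Identification\label{Sec_Id}}

As in BHK, structures $\cS=(\theta,V)$ and $\tS=(\tilde\theta,\tilde V)$ are
called \emph{observationally equivalent}, written $\cS\sim\tS$, when for every
$y\in\cY$,
\begin{equation}
\mu_Y(y;\cS)=\mu_Y(y;\tS)\quad\text{and}\quad\sigma_Y(y;\cS)=\sigma_Y(y;\tS).
\label{eq:obs}
\end{equation}
We say that $\cS$ is \emph{identified} if $\tS\sim\cS$ forces $\tS=\cS$, and that
$\theta$ is identified if it forces $\tilde\theta=\theta$. BHK's Assumption 3.1
says that $\mu_Y$ and $\sigma_Y^2$ can be learned from the sampled process. It
gives these definitions their statistical meaning, but does not enter the proofs.

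\subsection{Equivalent Structures}

Call $T$ a \emph{change of state} if it is a $C^2$ bijection of $\cX$ with
$T'>0$. BHK's condition on a pair $(\tilde\theta,T)$, their eq. (3.7), is that
for every $x\in\cX$,
\begin{equation}
\text{(i) }\ \frac{\mu_X(T(x);\tilde\theta)}{T'(x)}
-\frac12\sigma_X^2(T(x);\tilde\theta)\frac{T''(x)}{T'(x)^3}=\mu_X(x;\theta),
\qquad
\text{(ii) }\ \frac{\sigma_X(T(x);\tilde\theta)}{T'(x)}=\sigma_X(x;\theta).
\label{eq:BHK}
\end{equation}
Any twice differentiable bijection of $\cX$ that satisfies (ii) has a positive
$C^1$ derivative, so nothing is lost by considering changes of state only.
Substituting (ii) into (i) and multiplying both by $T'(x)$ gives the equivalent
form
\begin{equation}
\mu_X(T(x);\tilde\theta)=\mu_X(x;\theta)T'(x)+\tfrac12\sigma_X^2(x;\theta)T''(x),
\qquad
\sigma_X(T(x);\tilde\theta)=\sigma_X(x;\theta)T'(x).  \label{eq:T}
\end{equation}

\begin{theorem}
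\label{Th:ID}Let Assumptions 2.1(i) and 2.2 hold for all structures, and fix
$\cS=(\theta,V)$.
\begin{enumerate}
\item A structure $\tS=(\tilde\theta,\tilde V)$ satisfies $\cS\sim\tS$ if and
only if there is a change of state $T$ such that $V=\tilde V\circ T$ and
(\ref{eq:BHK}) holds.

\item The parameter $\theta$ is identified if and only if (\ref{eq:BHK}) has no
solution $(\tilde\theta,T)$ with $\tilde\theta\neq\theta$. The structure $\cS$ is
identified if and only if $(\theta,\id)$ is the only solution.
\end{enumerate}
\end{theorem}

With the condition written as (\ref{eq:T}), the proof uses only the values of
$\mu_X$ and $\sigma_X$ at one point at a time. It therefore applies equally to
coefficients that are discontinuous or vanish.

BHK print $\tilde V=V\circ T$ in their eq. (3.6), whereas their proof takes
$T=\tilde V^{-1}\circ V$, as we do. One may keep their eq. (3.6) by exchanging
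$\theta$ and $\tilde\theta$ in (\ref{eq:BHK}); this is Part 1 with the two
structures swapped. One of these two changes has to be made:\medskip

\noindent\textbf{Example 1 (continued).} Take $\theta=0$, $V(x)=x$ and
$\tilde\theta=1$, $\tilde V(x)=x-1$. Both structures give $\mu_Y(y)=-y$ and
$\sigma_Y=1$. The relation $\tilde V=V\circ T$ forces $T(x)=x-1$, for which
(\ref{eq:BHK})(i) reads $2-x=-x$. The relation $V=\tilde V\circ T$ gives
$T(x)=x+1$, which does solve (\ref{eq:BHK}).

\subsection{Identification of the Transformation}

The second part of BHK's theorem asserts that $\cS$ is identified if and only if
(\ref{eq:BHK}) has no solution with $\tilde\theta\neq\theta$. This leaves out
solutions with $\tilde\theta=\theta$ and $T\neq\id$, which can exist even under
recurrence.\medskip

\noindent\textbf{Example 2 (continued).} Here (\ref{eq:BHK})(ii) gives
$T(x)=x+\eta$, and (i) becomes $\tilde\theta\sin(x+\eta)=\theta\sin x$. Comparing
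amplitudes, $\tilde\theta=\theta$, so the printed criterion is met. Yet $V(x)=x$
and $\tilde V(x)=x+2\pi$ both give $\mu_Y(y)=\theta\sin y$ and $\sigma_Y=1$.
Assumption 3.1 does not exclude this example, since it covers recurrent
diffusions sampled at high frequency (BHK, Proposition 3.1, based on Bandi and
Phillips, 2003).\medskip

To find all such cases we use the Lamperti transform, which reduces changes of
state to translations, as in BHK's first identification scheme. Suppressing
$\theta$, define $\gamma$ on $\cX$ and $\bar\mu$ on $\bar{\cX}=\gamma(\cX)$ by
\begin{equation}
\gamma(x)=\int_{x^{\ast}}^{x}\frac{dz}{\sigma_X(z)},\qquad
\bar\mu(\gamma(x))=\frac{\mu_X(x)}{\sigma_X(x)}-\frac12\sigma_X'(x).
\label{eq:Lamperti}
\end{equation}
Call the UPD \emph{periodic at} $\theta$ if $\bar{\cX}=\mathbb{R}$ and
$\bar\mu(\cdot+\eta)=\bar\mu$ for some $\eta\neq0$. This includes constant
$\bar\mu$.

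\begin{proposition}
\label{Prop:per}Under Assumption 2.1(i), (\ref{eq:BHK}) has a solution
$(\theta,T)$ with $T\neq\id$ if and only if the UPD is periodic at $\theta$. In
that case Assumption 2.1(iii) fails at $\theta$.
\end{proposition}

Combining this with Part 2 of Theorem \ref{Th:ID} gives:

\begin{corollary}
Under Assumptions 2.1(i) and 2.2, $\cS$ is identified if and only if the UPD is
not periodic at $\theta$ and (\ref{eq:BHK}) has no solution with
$\tilde\theta\neq\theta$. In particular, BHK's criterion is correct as printed
for every non-periodic UPD, and so whenever Assumption 2.1(iii) holds.
\end{corollary}

\section{Conclusion\label{Sec_Conc}}

Observational equivalence of copula-based diffusions amounts to two curves
agreeing to second order, and a smooth invertible map neither creates nor
destroys such agreement. This yields BHK's characterization in a few lines. Their
identification criterion must in general be supplemented by non-periodicity. That
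condition is automatic in the stationary setting of their low-frequency
estimation theory.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Armstrong, J. and D. Brigo (2018). Intrinsic stochastic differential
equations as jets. \emph{Proceedings of the Royal Society A} 474, 20170559.

\item Bandi, F.M. and P.C.B. Phillips (2003). Fully nonparametric estimation of
scalar diffusion models. \emph{Econometrica} 71, 241--283.

\item Bibbona, E., L. Sacerdote and E. Torre (2016). A copula-based method to
build diffusion models with prescribed marginal and serial dependence.
\emph{Methodology and Computing in Applied Probability} 18; arXiv:1509.02319.

\item Bu, R., K. Hadri and D. Kristensen (2020). Diffusion copulas:
Identification and estimation. arXiv:2005.03513v1.

\item Chen, X. and Y. Fan (2006). Estimation of copula-based semiparametric time
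series models. \emph{Journal of Econometrics} 130, 307--335.

\item De Vecchi, F.C., P. Morando and S. Ugolini (2016). Symmetries of stochastic
differential equations: A geometric approach. \emph{Journal of Mathematical
Physics} 57; arXiv:1512.05215.

\item Forman, J.L. and M. S\o rensen (2014). A transformation approach to
modelling multi-modal diffusions. \emph{Journal of Statistical Planning and
Inference} 146, 56--69.

\item Loman, T.E., A.P. Browning and R.E. Baker (2026). Structural functional
identifiability of unknown differential equation observation maps.
arXiv:2611.22018.

\item Wang, Y., W. Wang, H. Li, M. Gong and K. Zhang (2026). Disentangling
continuous-time latent dynamics: Identifiability of latent SDEs via diffusion
shifts. arXiv:2606.28228.
\end{list}

\appendix

\section{Proofs\label{Sec_Proofs}}

\begin{proof}[Proof of Theorem \ref{Th:ID}]
\emph{Part 1.} The only map with $V=\tilde V\circ T$ is the change of state
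$T=\tilde V^{-1}\circ V$. Fix $x\in\cX$ and let $y=V(x)=\tilde V(T(x))$. Write
$\mu,\sigma$ for the coefficients of the UPD at $(x;\theta)$ and
$\tilde\mu,\tilde\sigma$ for those at $(T(x);\tilde\theta)$. For small $h$, set
\begin{equation*}
e=x+\sigma h+\mu h^2,\qquad \tilde e=T(x)+\tilde\sigma h+\tilde\mu h^2 .
\end{equation*}
As $h\to0$, Taylor's formula gives, for any $C^2$ function $G$,
\begin{equation*}
G(e)=G(x)+\sigma G'(x)\,h+\{\mu G'(x)+\tfrac12\sigma^2G''(x)\}\,h^2+o(h^2),
\end{equation*}
and likewise for $G(\tilde e)$. Taking $G=V,\tilde V,T$ and recalling
(\ref{eq:Y}),
\begin{align*}
V(e)-\tilde V(\tilde e)&=\{\sigma_Y(y;\cS)-\sigma_Y(y;\tS)\}\,h
+\{\mu_Y(y;\cS)-\mu_Y(y;\tS)\}\,h^2+o(h^2),\\
T(e)-\tilde e&=\{\sigma T'(x)-\tilde\sigma\}\,h
+\{\mu T'(x)+\tfrac12\sigma^2T''(x)-\tilde\mu\}\,h^2+o(h^2).
\end{align*}
So (\ref{eq:obs}) holds at $y$ exactly when the first difference is $o(h^2)$, and
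(\ref{eq:T}) holds at $x$ exactly when the second is. But
$V(e)=\tilde V(T(e))$, so by the mean value theorem
\begin{equation*}
V(e)-\tilde V(\tilde e)=\tilde V'(z_h)\,\{T(e)-\tilde e\}
\end{equation*}
with $z_h$ between $T(e)$ and $\tilde e$. Since
$\tilde V'(z_h)\to\tilde V'(T(x))>0$, one difference is $o(h^2)$ if and only if
the other is. As $x$ runs over $\cX$, $y$ runs over $\cY$, which proves Part 1.

\emph{Part 2.} By Part 1, $(\tilde\theta,T)\mapsto(\tilde\theta,V\circ T^{-1})$
is a bijection from the solutions of (\ref{eq:BHK}) onto the structures
equivalent to $\cS$. It leaves $\tilde\theta$ unchanged and sends $(\theta,\id)$
to $\cS$. Both claims follow.
\end{proof}

\bigskip

\begin{proof}[Proof of Proposition \ref{Prop:per}]
Apply Theorem \ref{Th:ID} with $\cY=\bar{\cX}$ and $V=\gamma$. A solution
$(\theta,T)$ with $T\neq\id$ exists if and only if
$(\theta,\tilde V)\sim(\theta,\gamma)$ for some $\tilde V\neq\gamma$. By
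(\ref{eq:Y}), the structure $(\theta,\gamma)$ has drift $\bar\mu$ and diffusion
$1$, while $(\theta,\tilde V)$ has diffusion $1$ if and only if
$\tilde V=\gamma+\eta$ for a constant $\eta$. For $\eta\neq0$, this map has range
$\bar{\cX}$ if and only if the interval $\bar{\cX}$ is $\mathbb{R}$, and its drift
is then $\bar\mu(\cdot-\eta)$. This proves the first claim.

For the second, let $w(u)=\exp\{2\int_0^u\bar\mu(v)\,dv\}$. By
(\ref{eq:Lamperti}), $w(\gamma(x))=\sigma_X(x^{\ast})/\{\sigma_X(x)s(x)\}$. If
$\bar{\cX}=\mathbb{R}$ and $\bar\mu$ has period $\eta>0$, then
$w(u+\eta)=c\,w(u)$ with $c=w(\eta)>0$. The substitution $u=\gamma(x)$ now gives
\begin{equation*}
\sigma_X(x^{\ast})\int_{\cX}\frac{dx}{\sigma_X^2(x)s(x)}
=\int_{\mathbb{R}}w(u)\,du
=\sum_{k\in\mathbb{Z}}c^{k}\int_0^{\eta}w(u)\,du=\infty ,
\end{equation*}
so Assumption 2.1(iii) fails.
\end{proof}

\end{document}
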